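# Second-order Staffing under Taylor's Law: The Error of the Alpha Safety Rule in Finite-server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance of arrival counts grows like the power $\alpha+1$ of their mean (Taylor's law), Hong, Huang, Zhang and Zhang recommend a safety staffing level of order $\lambda^{(\alpha+1)/2}$, where $\lambda$ is the mean arrival rate. Their queueing limit theorem concerns infinitely many servers over a finite horizon. We study the stationary first-come-first-served queue with finitely many servers under their arrival model. We assume $0<\alpha<1$ and a service-time density whose variation has finite moments of all orders, as exponential, phase-type and log-normal densities do. We prove that, for service rate $\mu$, the least number of servers meeting a fixed delay-probability target is
$$\frac{\lambda}{\mu}+\delta^*\lambda^{\frac{\alpha+1}{2}}+c_1\lambda^{\alpha}+c_2\lambda^{\frac{1-\alpha}{2}}+o\big(\lambda^{\alpha}+\lambda^{\frac{1-\alpha}{2}}\big).$$
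The three constants come from an optimal stopping problem along a Gaussian path. For targets below an explicit threshold, $c_1$ and $c_2$ are positive. The rule with the best coefficient then under-staffs by at least a constant times $\lambda^{1/3}$ servers, and the cause of the shortfall changes at $\alpha=1/3$.

**Key words:** over-dispersion; Taylor's law; many-server queue; staffing rule; asymptotic expansion

## 1. Introduction

Call centers and similar services often size their workforce with formulas derived in a heavy-traffic limit. The value of such a formula depends on how many servers it gets wrong. For Poisson arrivals and exponential service, the square-root rule of Halfin and Whitt (1981) stays within a bounded number of servers of the optimum, however large the system is (Janssen et al. 2011).

Real arrivals are often more variable than Poisson arrivals. Hong et al. (2023) find that counts at the New York City 311 Call Center obey Taylor's law with $\alpha\approx0.21$, and they propose a doubly stochastic Poisson model with this property. Their Theorems 2 and 3 give Gaussian limits, on the scale $\lambda^{(\alpha+1)/2}$, for the arrival process and the infinite-server queue. From these they derive the *alpha safety rule*, $\lambda/\mu+\delta\lambda^{(\alpha+1)/2}$. For finitely many servers, they assume that a limit exists and calibrate $\delta$ by simulation.

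We address three questions about this rule:

1. *Which coefficient meets the target in a stationary finite-server system?*
2. *With that coefficient, by how many servers does the rule miss, and in which direction?*
3. *Which features of the system cause the error?*

### 1.1. Main Contributions

All results concern stationary arrivals, $0<\alpha<1$, and service times that satisfy the regularity condition in Assumption 2.

Our first contribution is an expansion of the steady-state delay probability of the finite-server queue (Theorem 1). Its leading term is the limit that the calibration in Hong et al. (2023) presupposes. The main content is the next term, which has two parts. One has order $\lambda^{-(1-\alpha)/2}$ and reflects the skewness of the arrival intensity. The other has order $\lambda^{-\alpha}$ and reflects the randomness of individual arrivals and services. Neither is visible in the Gaussian limit.

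Second, we invert the expansion and obtain the optimal staffing level to second order (Theorem 2). The result holds for every fixed target and every $\alpha\in(0,1)$, including $\alpha=1/3$, where the two parts have equal order.

Third, we bound the two new constants from below (Proposition 2). When the target is below an explicit threshold, both are positive. The alpha safety rule with the best coefficient then under-staffs by an amount of exact order $\lambda^{\max\{\alpha,(1-\alpha)/2\}}$ (Corollary 1). The bounded error of the square-root rule therefore does not carry over to Taylor's law.

### 1.2. Literature Review

*Staffing with Over-dispersed Arrivals.* Hong et al. (2023) is the closest work. Sun and Liu (2021) treat the case $\alpha=0$ of the same model. Heemskerk et al. (2022) and Da Fonseca et al. (2026) study other random intensities through infinite-server queues. Maman (2009) and Bassamboo et al. (2010) take the arrival rate to be a random variable that is constant in time. The latter bound the excess cost of a newsvendor prescription by a constant times the reciprocal of that variable's coefficient of variation. Under Taylor's law this has order $\lambda^{(1-\alpha)/2}$, so their bound is a static antecedent of one of our two terms. Mathijsen et al. (2018) refine the Gaussian approximation of a discrete-time queue with independent gamma–Poisson demands. They rely on Pollaczek's formula for random walks, which does not apply to the present model.

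*Many-server Limits and Their Accuracy.* Reed (2009) derived the nonlinear renewal equation for the $G/GI/n$ queue from which our analysis starts. For renewal arrivals and general service times in the Halfin–Whitt regime, Gamarnik and Goldberg (2013) proved tightness of the stationary queue length. Aghajani and Ramanan (2020) proved convergence under smoothness and moment conditions. Finer steady-state results typically use exact formulas (Janssen et al. 2011) or a finite-dimensional Markov description (Braverman and Dai 2017). We instead read Reed's equation as the dynamic programming equation of a stopping problem, which leads to an index of the type introduced by Gittins (1979). We then study second-order perturbations of that problem.

Section 2 describes the queue. Section 3 introduces the index and the constants. Section 4 states the expansions, and Section 5 concludes. All proofs are in the supplemental material.

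## 2. A Finite-server Model

Customers arrive according to a doubly stochastic Poisson process. As in Hong et al. (2023), its intensity is a generalized Cox–Ingersoll–Ross process,
$$dX(t)=\kappa(\lambda-X(t))\,dt+\sigma\sqrt{\lambda^\alpha X(t)}\,dB(t),\tag{1}$$
where $B$ is a standard Brownian motion. We take $X$ stationary on $\mathbb R$ and let $\lambda\to\infty$ with the other parameters fixed. Put $v=\sigma^2/(2\kappa)$. Then $X(0)$ has a gamma law with mean $\lambda$ and variance $v\lambda^{\alpha+1}$.

**Assumption 1.** $\kappa>0$, $\sigma>0$ and $0<\alpha<1$.

For large $\lambda$ we have $2\kappa\lambda^{1-\alpha}\ge\sigma^2$, so $X$ stays positive. Service times are independent of one another and of the arrivals, with distribution function $F$ and mean $1/\mu$. Write $\bar F=1-F$.

**Assumption 2.** $F$ has a density $f$ of bounded variation, and $\int(1+s)^q\,|df(s)|<\infty$ for every $q>0$.

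The density may jump, at the origin or elsewhere. Examples are the exponential, phase-type, log-normal and uniform laws, and the gamma and Weibull laws with shape at least one.

There are $n>\lambda/\mu$ servers, service is first-come-first-served, and customers do not abandon. Let $Q$ be the stationary number in system, obtained by starting empty in the remote past (Loynes 1962; Baccelli and Brémaud 2003, Chapter 2). For $\chi\in\{0,1\}$, define
$$P_\lambda(n)=\mathbb E\big[(X(0)/\lambda)^\chi\,\mathbb I\{Q(0)\ge n\}\big].\tag{2}$$
With $\chi=0$, this is the fraction of time that all servers are busy. With $\chi=1$, it is the fraction of customers who wait. We treat both criteria, because they differ at second order. Given a target $\varepsilon\in(0,1)$, the optimal staffing level is
$$n_\lambda^*=\min\{n>\lambda/\mu:\ P_\lambda(n)\le\varepsilon\}.$$

## 3. A Staffing Index

From here on, the argument $t\ge0$ of a path measures time *backward* from the present. Define
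$$\mathbf Fw(t)=\int_0^\infty w(t+s)f(s)\,ds,\qquad \mathbf Gu(t)=\int_0^\infty u(t+s)\bar F(s)\,ds.$$
Let $U$ be the stationary Ornstein–Uhlenbeck process with mean zero and covariance $ve^{-\kappa|t|}$. Then $Z=\mathbf GU$ is the stationary form of the infinite-server limit of Hong et al. (2023). We write $\sigma_Z^2=\operatorname{Var}Z(0)$, which is their $V_1(\infty)$.

### 3.1. The Index

With finitely many servers, congestion one service time ago adds to congestion now. To account for this, let $0=T_0<T_1<\cdots$ be an auxiliary renewal sequence with increments distributed as $F$. Let $\mathsf E$ denote expectation over this sequence alone. A stopping time $\tau\ge1$ of the sequence has the *occupation measure*
$$\pi(\cdot)=\mathsf E\sum_{j=0}^{\tau-1}\mathbb I\{T_j\in\cdot\}.$$
Let $\Pi$ be the set of such measures that have finite mass $|\pi|$ and finite moments of all orders. Writing $\langle\pi,z\rangle=\int z\,d\pi$, define
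$$\nu(z)=\sup_{\pi\in\Pi}\frac{\langle\pi,z\rangle}{|\pi|},\qquad p(\delta)=\mathbb P(\nu(Z)>\delta).\tag{3}$$
The supremum is taken separately for each path $z$. It represents the scaled safety staffing needed to avoid a queue at the present time.

### 3.2. The Second-order Constants

Fix $\delta>0$. To vary the present value of the intensity, put
$$U^y(t)=U(t)+(y-U(0))e^{-\kappa t},\qquad Z^y=\mathbf GU^y=Z^0+yk,$$
where $k=\mathbf G(e^{-\kappa\,\cdot})$, so that $k(t)=k(0)e^{-\kappa t}$. The process $U^0$ is independent of $U(0)$. The critical present value is
$$\Theta=\sup\{y:\nu(Z^y)\le\delta\}.$$
Let $\pi^\star$ be the occupation measure of $\tau=\min\{j\ge1:\nu(Z^\Theta(T_j+\cdot))\le\delta\}$.

Let $\phi_v$ and $\bar\Phi_v$ be the density and tail function of $\mathsf{Normal}(0,v)$. Let $N$ be a centered stationary Gaussian process, independent of $U$, with covariance $\int_{|t|}^\infty\bar F(s)\,ds$. It is the Gaussian limit of the $M/GI/\infty$ queue.

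**Proposition 1.** *Suppose Assumptions 1–2 hold, and let $\delta>0$.*

*(i) Almost surely, $\Theta$ is finite, $\pi^\star\in\Pi$, and $\langle\pi^\star,Z^\Theta\rangle=\delta|\pi^\star|$.*

*(ii) We have $p(0+)=1$ and $p(\infty)=0$, and*
$$-p'(\delta)=\mathbb E\Big[\phi_v(\Theta)\frac{|\pi^\star|}{\langle\pi^\star,k\rangle}\Big]\in(0,\infty).$$

*(iii) The following limit exists and is finite:*
$$c_2(\delta)=\frac1{|p'(\delta)|}\lim_{\eta\downarrow0}\frac{\mathbb P(\nu(Z+\eta N)>\delta)-p(\delta)}{\eta^2}.\tag{4}$$

Part (iii) does not follow from the usual smoothness of Gaussian measures under translation. The paths of $Z$ are differentiable and those of $N$ are not, so the laws of $Z$ and $Z+\eta N$ are mutually singular.

The other constant is
$$c_1(\delta)=\frac1{|p'(\delta)|}\,\mathbb E\Big[\phi_v(\Theta)\frac{\langle\pi^\star,\mathbf GJ\rangle}{\langle\pi^\star,k\rangle}\Big],\tag{5}$$
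where
$$J(t)=\frac14\Big[U^\Theta(t)^2-v+\kappa\int_0^te^{-\kappa(t-s)}\big(U^\Theta(s)^2-v\big)ds\Big]+\Big(\frac{\Theta^2-v}{12}+\chi v\Big)e^{-\kappa t}.\tag{6}$$
The process $J$ is the first non-Gaussian correction to the scaled intensity. None of $p$, $c_1$ and $c_2$ depends on $\lambda$ or $\alpha$. Only $c_1$ depends on $\chi$.

## 4. Second-order Alpha Safety Rules

### 4.1. Delay Probability

**Theorem 1.** *Suppose Assumptions 1–2 hold. Fix $\chi\in\{0,1\}$ and $\delta>0$, and let*
$$n_\lambda=\frac\lambda\mu+\delta\lambda^{\frac{\alpha+1}2}+d_\lambda$$
*be integers with $d_\lambda=O(\lambda^\alpha+\lambda^{(1-\alpha)/2})$. Then, as $\lambda\to\infty$,*
$$P_\lambda(n_\lambda)=p(\delta)+|p'(\delta)|\,\frac{c_1(\delta)\lambda^\alpha+c_2(\delta)\lambda^{\frac{1-\alpha}2}-d_\lambda}{\lambda^{\frac{\alpha+1}2}}+o\big(\lambda^{-\frac{1-\alpha}2}+\lambda^{-\alpha}\big).\tag{7}$$

By Proposition 1, the equation $p(\delta^*)=\varepsilon$ has exactly one positive solution. By Theorem 1, $\delta^*$ is the only positive coefficient whose delay probability tends to $\varepsilon$. The refined alpha safety rule of Hong et al. (2023), calibrated to the steady-state limit, is therefore
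$$n_{\mathsf{Refined}}=\big\lceil\lambda/\mu+\delta^*\lambda^{(\alpha+1)/2}\big\rceil.$$

### 4.2. Optimal Staffing Level

Write $c_i=c_i(\delta^*)$ and $\beta=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Suppose Assumptions 1–2 hold. For fixed $\chi\in\{0,1\}$ and $\varepsilon\in(0,1)$, as $\lambda\to\infty$,*
$$n_\lambda^*=\frac\lambda\mu+\delta^*\lambda^{\frac{\alpha+1}2}+c_1\lambda^\alpha+c_2\lambda^{\frac{1-\alpha}2}+o\big(\lambda^\alpha+\lambda^{\frac{1-\alpha}2}\big).\tag{8}$$

**Remark 1.** When $\alpha\ne1/3$, the smaller correction in (8) lies within the remainder. The theorem identifies the larger one.

**Proposition 2.** *Under Assumptions 1–2,*
$$\delta^*\ge\beta\sigma_Z\qquad\text{and}\qquad c_1\ge\frac{\mu(\delta^*)^2}4-\frac{\sigma^2}{4\kappa\mu}.$$
*If $\varepsilon\le1/2$, then also $c_2\ge\kappa^2\delta^*/(2\sigma^2)>0$.*

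### 4.3. Trichotomy of the Staffing Error

**Corollary 1.** *Suppose Assumptions 1–2 hold and $\beta\sigma_Z>\sigma/(\mu\sqrt\kappa)$. Then $c_1,c_2>0$, and the errors of the refined alpha safety rule are asymptotically equivalent to the entries of Table 1. The column for $\alpha<1/3$ holds under the weaker condition $\varepsilon\le1/2$.*

**Table 1.** Errors of the Refined Alpha Safety Rule.

| | Noise-driven ($0<\alpha<1/3$) | Mixed ($\alpha=1/3$) | Skewness-driven ($1/3<\alpha<1$) |
|---|---|---|---|
| $n^*_\lambda-n_{\mathsf{Refined}}$ | $c_2\lambda^{(1-\alpha)/2}$ | $(c_1+c_2)\lambda^{1/3}$ | $c_1\lambda^\alpha$ |
| $\dfrac{P_\lambda(n_{\mathsf{Refined}})-\varepsilon}{-p'(\delta^*)}$ | $c_2\lambda^{-\alpha}$ | $(c_1+c_2)\lambda^{-1/3}$ | $c_1\lambda^{-(1-\alpha)/2}$ |

The intensity-dominated scenario of Hong et al. (2023) thus splits into three cases at second order. No other fixed coefficient removes the error, since any $\delta\ne\delta^*$ misses by the larger order $\lambda^{(\alpha+1)/2}$.

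**Example 1 (Exponential Services).** Here $\sigma_Z^2=\sigma^2/[2\kappa\mu(\mu+\kappa)]$, and the condition of Corollary 1 reads $\beta^2>2(1+\kappa/\mu)$. For $\kappa=0.1$ and $\mu=6$, it holds whenever $\varepsilon\le0.07$. With $\alpha=0.21$, the safety level has order $\lambda^{0.605}$ and the shortfall has order $\lambda^{0.395}$. The delay probability approaches its target from above at the rate $\lambda^{-0.21}$.

## 5. Conclusion

Under Assumptions 1–2, we have determined the optimal steady-state staffing level of the finite-server queue to second order. For sufficiently strict targets, the alpha safety rule has a shortfall that grows as a power of the system size. Individual arrival and service noise dominates this shortfall when $\alpha<1/3$, and skewness of the intensity dominates it when $\alpha>1/3$.

The constants are characterized through a Gaussian model, and we do not have closed forms for them. Our proofs do not cover $\alpha\in\{0,1\}$, service laws with atoms or power tails, or time-varying mean rates. These cases, and the terms of (8) beyond second order, are left for future work.

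---

# Supplemental Material

Assumptions 1–2 hold throughout, and $\delta>0$ is fixed. Positive constants $C$ and $c$ may change from line to line. They never depend on $\lambda$, on $t$, or on the paths and perturbations under consideration. Extend $f$ by zero to negative arguments. Assumption 2 gives, for every $q$,
$$f(s)\le C_q(1+s)^{-q},\qquad\int_0^\infty(1+s)^q|f(s-t)-f(s)|^2ds\le C_qt\quad(0\le t\le1).\tag{EC.1}$$

## EC.1. Technical Lemmas on the Stopping Problem

Write $z_t=z(t+\cdot)$ and $V_z(t)=\sup_{\pi\in\Pi}\langle\pi,z_t\rangle$. Then $\nu(z)>\delta$ if and only if $V_{z-\delta}(0)>0$. The value functions used below are limits of finite-horizon value iteration, so they are measurable.

For $\pi\in\Pi$, let $\pi^\circ$ be $\pi$ without its unit atom at zero, and let $\pi^\partial$ be the law of $T_\tau$. The event $\{j<\tau\}$ is independent of $T_{j+1}-T_j$. Hence, for polynomially bounded $u$,
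$$\pi^\circ+\pi^\partial=\pi*F,\qquad\mathsf ET_\tau=\frac{|\pi|}\mu,\qquad\langle\pi,\mathbf Gu\rangle=\mathsf E\int_0^{T_\tau}u(s)\,ds.\tag{EC.2}$$
In particular, $k(0)\le\langle\pi,k\rangle\le1/\kappa$.

**Lemma EC.1.** *Let $w$ be measurable and locally bounded with $w(t)=o(t)$, and let $z=w-\mathbf Fw^+$. For all $\pi\in\Pi$ and $t\ge0$,*
$$\langle\pi,z_t\rangle=w(t)-\langle\pi^\circ,w_t^-\rangle-\langle\pi^\partial,w_t^+\rangle.\tag{EC.3}$$
*Moreover, $V_z\le w\le V_{z+x}$ for every $x>0$.*

*Proof.* By (EC.2), the left side of (EC.3) equals $w(t)+\langle\pi^\circ,w_t\rangle-\langle\pi^\circ+\pi^\partial,w_t^+\rangle$. This proves (EC.3) and $V_z\le w$.

Choose $T$ such that $w_t^+(s)\le\mu xs$ for $s>T$. Stop at the first $j\ge1$ with $w_t(T_j)\le0$ or $T_j>T$. Then $\pi\in\Pi$, $\langle\pi^\circ,w_t^-\rangle=0$, and $\langle\pi^\partial,w_t^+\rangle\le\mu x\,\mathsf ET_\tau=x|\pi|$. Thus $w(t)\le\langle\pi,z_t+x\rangle$. ∎

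Call a measurable function $g$ *admissible* if $\|g\|_\infty\le\delta/4$. For continuous $u$, put
$$\|u\|_*=\sup_{t\ge0}(1+t)^{-2/3}\Big(|u(t)|+\Big|\int_0^tu\Big|\Big).$$

**Lemma EC.2.** *Let $z=\mathbf Gu-\delta+g$, where $g$ is admissible and $1+\|u\|_*\le K<\infty$. Then $V_z=z+\mathbf FV_z^+$. The supremum defining $V_z(t)$ is attained by the occupation measure $\pi_{z,t}\in\Pi$ of $\tau=\min\{j\ge1:V_z(t+T_j)\le0\}$. For every $q\ge1$,*
$$|V_z(t)|+|\pi_{z,t}|\le CK^3(1+t)^{2/3},\qquad(\pi_{z,t}*f)(s)\le C_q\frac{(K(1+t))^{C_q}}{(1+s)^q}.$$

*Proof.* Let $L(t)=\sup_{s\ge t}\int_t^s(u-\mu\delta/2)$. Then $0\le L(t)\le CK^3(1+t)^{2/3}$. Averaging the inequality $L(t)\ge\int_t^{t+T_1}(u-\mu\delta/2)+L(t+T_1)$ gives
$$L\ge\mathbf Gu-\delta/2+\mathbf FL\ge z+\delta/4+\mathbf FL.$$
The iterates $w_0=z$ and $w_{m+1}=z+\mathbf Fw_m^+$ therefore increase to a function $w\le L$ with $w=z+\mathbf Fw^+$. Since $w\ge z$, we have $|w(t)|\le CK^3(1+t)^{2/3}$. The function $\ell=L-w^+$ satisfies
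$$0\le\ell\le L,\qquad\ell-\mathbf F\ell\ge\delta/4-w^-.$$

Define $\tau$ with $w$ in place of $V_z$. Let $\pi$ be the occupation measure of the points $t+T_j$ with $j<\tau\wedge m$. Under $\pi$, the function $w^-$ vanishes except possibly at the starting point $t$. For $h(s)=(1+s)^q$ with $q=0$ or $q\ge1$,
$$\tfrac\delta4\langle\pi,h\rangle\le h(t)w^-(t)+\langle\pi,h\ell-\mathbf F(h\ell)\rangle+\langle\pi,\mathbf F(h\ell)-h\mathbf F\ell\rangle.$$
The middle term telescopes and is at most $h(t)\ell(t)$. If $q=0$, the last term vanishes, and $|\pi|\le CK^3(1+t)^{2/3}$. If $q\ge1$, its integrand is at most
$$C_qK^3(1+s)^{q-1/3}\le\tfrac\delta8h(s)+C_q'K^{9q}.$$
Therefore $\langle\pi,h\rangle\le C_q(K(1+t))^{C_q}$.

Let $m\to\infty$. The occupation measure of $\tau$ belongs to $\Pi$, and (EC.3) shows that it is optimal and that $w=V_z$. The density bound follows from the moment bound and (EC.1). ∎

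For two functions $z,z'$ as in Lemma EC.2, optimality gives
$$\langle\pi_{z,t},z'_t-z_t\rangle\le V_{z'}(t)-V_z(t)\le\langle\pi_{z',t},z'_t-z_t\rangle.\tag{EC.4}$$

The next lemma allows us to truncate unbounded perturbations. Put $[e]=\sup_{m\ge1}m^{-1}\int_0^m|e|$, where $m$ is real. If $e$ is a stationary process, the maximal ergodic inequality gives
$$\mathbb P([e]>x)\le\mathbb E|e(0)|/x.\tag{EC.5}$$

**Lemma EC.3.** *For $\pi\in\Pi$ and $t\ge0$, we have $\langle\pi*F,|e_t|\rangle\le C[e](t+|\pi|)$. Consequently,*
$$\langle\pi,|e_t|\rangle\le|e(t)|+C[e](t+|\pi|),\qquad\mathbf F|e|(t)\le C[e](1+t).$$

*Proof.* Apply the strong Markov property at the first renewal epoch in $[j,\infty)$. This shows that $\pi([j,j+1))\le C\,\mathsf E\,\mathbb I\{T_\tau>j\}$ for integers $j\ge0$. For $s\in[j,j+1)$, (EC.1) gives
$$\mathbf F|e|(t+s)\le C\sum_{i\ge0}(1+i)^{-3}\int_{t+j+i}^{t+j+i+1}|e|.$$
Summing over $j$ yields
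$$\langle\pi,\mathbf F|e_t|\rangle\le C[e]\sum_{i\ge0}(1+i)^{-3}(t+i+1+\mathsf ET_\tau).$$
Now use (EC.2) and $|\pi|\ge1$. ∎

## EC.2. Proofs of Propositions 1 and 2

### EC.2.1. The Critical Value under Perturbation

Set $K=1+\|U^0\|_*$. This variable is finite almost surely, so it has Gaussian tails by Fernique's theorem (Bogachev 1998). The symbol $\mathcal K$ denotes a variable of the form $CK^C$, with $C$ changing from line to line.

For admissible $g$, the map $y\mapsto V_{Z^y-\delta+g}(0)$ has difference quotients in $[k(0),1/\kappa]$. Its unique zero $\Theta(g)$ satisfies
$$-\Theta(g)=\sup_{\pi\in\Pi}\frac{\langle\pi,Z^0-\delta+g\rangle}{\langle\pi,k\rangle},\qquad|\Theta(g)|\le\mathcal K.$$
Thus $-\Theta(\cdot)$ is convex and $\Theta(0)=\Theta$. Since $U(0)$ is independent of $U^0$, for deterministic $g$ we have
$$H(g):=\mathbb P(\nu(Z+g)>\delta)=\mathbb E\,\bar\Phi_v(\Theta(g)).$$

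Let $V^g$ be the value function of $Z^{\Theta(g)}-\delta+g$. Let $\pi^g$ be its optimal measure at $t=0$, and put $\varpi^g=\pi^g/\langle\pi^g,k\rangle$. Write $V=V^0$ and $\varpi=\varpi^0$, and note that $\pi^0=\pi^\star$. The measure $\varpi^g$ is a subgradient of $-\Theta(\cdot)$ at $g$. We study the nonnegative convex remainder
$$R(g)=\Theta-\Theta(g)-\langle\varpi,g\rangle.$$

With $\mathsf w(t)=\min\{t^{-3/2},t^{-4}\}$, define
$$\|g\|_0^2=g(0)^2+\int_0^\infty\frac{g(t)^2}{(1+t)^4}\,dt,\qquad\|g\|^2=g(0)^2+\int_0^\infty(g(t)-g(0))^2\,\mathsf w(t)\,dt.$$
The second norm defines a separable Hilbert space $\mathcal H$, and $\|g\|_0\le C\|g\|$. Lemma EC.2 and the subgradient inequality give
$$|\varpi^g|\le\mathcal K,\qquad\langle\varpi^g,h^2\rangle\le\mathcal K\|h\|_0^2,\qquad|\Theta(g)-\Theta(g')|\le\mathcal K\|g-g'\|_0.\tag{EC.6}$$

**Lemma EC.4.** *For every choice of $\mathcal K$, there is a constant $C$ such that, for all $t,x>0$,*
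$$\mathbb E\big[\phi_v(\Theta)\,\mathcal K\,\mathbb I\{|V(t)|\le\mathcal Kx\}\big]\le Cx\,(t\wedge1)^{-3/2}.$$

*Proof.* Gaussian regression gives $U=U(0)h_1+U(t)h_2+U^\perp$, with $U^\perp$ independent of $(U(0),U(t))$. On $[0,t]$,
$$h_1(s)=\frac{\sinh\kappa(t-s)}{\sinh\kappa t},\qquad h_2(s)=\frac{\sinh\kappa s}{\sinh\kappa t}.$$
For $s>t$, we have $h_1(s)=0$ and $h_2(s)=e^{-\kappa(s-t)}$. The norms $\|h_i\|_*$ are bounded uniformly in $t$. Hence $\|U^\perp\|_*$ has Gaussian tails uniformly in $t$, and
$$K\le C\big(1+\|U^\perp\|_*+|U(0)|+|U(t)|\big).$$
The density of $(U(0),U(t))$ at $(y_1,y_2)$ is at most $C(t\wedge1)^{-1/2}e^{-(y_1^2+y_2^2)/(4v)}$.

Let $\tilde V=V_{Z-\delta}$ and fix $U^\perp$. The value $\tilde V(t)$ does not depend on $y_1$, and it increases in $y_2$ with slope at least $k(0)$. The value $\tilde V(0)$ increases in $y_1$ with slope at least $\mathbf Gh_1(0)\ge c(t\wedge1)$. So the set of $(y_1,y_2)$ with $|\tilde V(0)|\le x'$ and $|\tilde V(t)|\le x$ has area at most $Cxx'/(t\wedge1)$. Combining this with the density and tail bounds, for $i\ge1$,
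$$\mathbb P\big(|\tilde V(0)|\le x',\ |\tilde V(t)|\le x,\ K\ge i\big)\le Cxx'(t\wedge1)^{-3/2}e^{-ci^2}.$$

If $|U(0)-\Theta|\le\kappa x'$, then $|\tilde V-V|\le x'$ everywhere. Since $V(0)=0$,
$$\mathbb P\big(|U(0)-\Theta|\le\kappa x',\ |V(t)|\le x,\ K\ge i\big)\le C(x+x')x'(t\wedge1)^{-3/2}e^{-ci^2}.$$
Condition on $U^0$, divide by $x'$, and let $x'\downarrow0$. We obtain
$$\mathbb E\big[\phi_v(\Theta)\,\mathbb I\{|V(t)|\le x,\ K\ge i\}\big]\le Cx(t\wedge1)^{-3/2}e^{-ci^2}.$$
On $\{i\le K<i+1\}$ we have $\mathcal K\le Ci^C$. Summing over $i$ proves the lemma. ∎

The bound in Lemma EC.4 is not integrable at $t=0$. The next proof compensates for this by using $V^g(0)=V(0)$.

**Lemma EC.5.** *(i) For deterministic admissible $g$, we have $\mathbb E[\phi_v(\Theta)\mathcal KR(g)]\le C\|g\|^2$.*

*(ii) For $0<\rho\le\delta/8$, there is a function $\Omega_\rho$ of $U^0$ with $\mathbb E[\phi_v(\Theta)\Omega_\rho^2]\le C\rho^{2/3}$ such that*
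$$|R(g)-R(g')|\le\Omega_\rho\|g-g'\|_0$$
*simultaneously for all $g,g'$ bounded by $\rho$.*

*Proof.* Put $x=\Theta-\Theta(g)$ and $D=V^g-V$. Apply (EC.3) with $w=V^g$, $\pi=\pi^\star$ and $t=0$. Since $V^g(0)=0=\langle\pi^\star,Z^\Theta-\delta\rangle$,
$$\langle\pi^\star,k\rangle R(g)=\langle(\pi^\star)^\circ,(V^g)^-\rangle+\langle(\pi^\star)^\partial,(V^g)^+\rangle.$$
The two measures on the right live on $\{V>0\}$ and $\{V\le0\}$, respectively. On these sets, each integrand is at most $|D|\,\mathbb I\{|V|\le|D|\}$. By (EC.2) and Lemma EC.2, for any $q$,
$$R(g)\le\mathcal K\int_0^\infty(1+t)^{-q}|D(t)|\,\mathbb I\{|V(t)|\le|D(t)|\}\,dt.\tag{EC.7}$$
The rewards defining $V^g$ and $V$ differ by $g-xk$. Hence (EC.4), (EC.6) and Lemma EC.2 give
$$|D(t)|\le|g(t)|+\mathcal K(1+t)^C\|g\|_0,\qquad|D(t)|\le\mathcal K(1+t)\|g\|_\infty.\tag{EC.8}$$

(i) We have $D=g-xk+\mathbf F((V^g)^+-V^+)$ and $D(0)=0$. For $t\le1$, it follows that
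$$|D(t)|\le|g(t)-g(0)|+Ct|x|+\int_0^\infty|D(s)|\,|f(s-t)-f(s)|\,ds.$$
By the Cauchy–Schwarz inequality, (EC.1) and (EC.8), the integral is at most $\mathcal K\sqrt t\,\|g\|_0$. Thus, for all $t>0$, we have $|D(t)|\le\mathcal Kd(t)$ with the deterministic function
$$d(t)=|g(t)-g(0)|+\sqrt t\,(1+t)^C\|g\|_0.$$
Take $q$ large in (EC.7). Lemma EC.4 yields
$$\mathbb E[\phi_v(\Theta)\mathcal KR(g)]\le C\int_0^\infty(1+t)^{-q}(t\wedge1)^{-3/2}d(t)^2dt\le C\|g\|^2.$$

(ii) By (EC.7) and (EC.8), $R(g)\le\rho\omega$ whenever $\|g\|_\infty\le2\rho$, where
$$\omega=\mathcal K\int_0^\infty(1+t)^{-3}\,\mathbb I\{|V(t)|\le\mathcal K(1+t)\rho\}\,dt.$$
Bound the indicator by one for $t\le\rho^{2/3}$, and use Lemma EC.4 for larger $t$. This gives $\mathbb E[\phi_v(\Theta)\mathcal K\omega]\le C\rho^{2/3}$.

If $g$ and $h$ are bounded by $\rho$, the subgradient inequality gives
$$\langle\varpi^g-\varpi,h\rangle\le R(g+h)-R(g)\le\rho\omega.$$
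So $\varpi^g-\varpi$ has total variation norm at most $\omega$. By Cauchy–Schwarz and (EC.6),
$$R(g)-R(g')\le\langle\varpi^g-\varpi,g-g'\rangle\le\mathcal K\omega^{1/2}\|g-g'\|_0.$$
Exchange $g$ and $g'$, and take $\Omega_\rho=\mathcal K\omega^{1/2}$. ∎

Below, *truncation at $\rho$* means pointwise projection onto $[-\rho,\rho]$.

**Lemma EC.6.** *There is a bounded quadratic form $\mathcal Q$ on $\mathcal H$ with the following property. Let $N_\eta$, $\eta\ge0$, be centered stationary processes with a common covariance function. Suppose that $N_\eta(0)$ is bounded in every $L^q$, that $\mathbb E(N_\eta(t)-N_\eta(0))^2\le Ct$, and that $N_\eta\Rightarrow N_0$ in $\mathcal H$ as $\eta\downarrow0$. Let $\gamma_\eta$ be $\eta N_\eta$ truncated at a level $\rho$ with $\sqrt\eta\le\rho\to0$. Then*
$$\mathbb EH(\gamma_\eta)=p(\delta)+\eta^2\,\mathbb E\mathcal Q(N_0)+o(\eta^2).$$
*Moreover, $\mathcal Q\ge0$ if $p(\delta)\le1/2$.*

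*Proof.* Expand $\bar\Phi_v$ to second order around $\Theta$, with increment $-\langle\varpi,g\rangle-R(g)$. By (EC.6) and Lemma EC.5(i),
$$H(g)=p(\delta)+\mathcal L(g)+\mathcal Q_1(g)+\mathcal P(g)+O(\|g\|_\infty\|g\|^2),\tag{EC.9}$$
where
$$\mathcal L(g)=\mathbb E[\phi_v(\Theta)\langle\varpi,g\rangle],\quad\mathcal Q_1(g)=\frac{\mathbb E[\Theta\phi_v(\Theta)\langle\varpi,g\rangle^2]}{2v},\quad\mathcal P(g)=\mathbb E[\phi_v(\Theta)R(g)].$$
Here $\mathcal L$ is bounded and linear, $\mathcal Q_1$ is bounded and quadratic, and $\mathcal P$ is convex with $0\le\mathcal P(g)\le C\|g\|^2$.

*Smooth directions.* Let $\mathcal E$ be the span of the functions $t\mapsto e^{-st}$, $s>0$. Each $h\in\mathcal E$ equals $\mathbf Gu$ for some $u\in\mathcal E$, and $u$ lies in the Cameron–Martin space $H^1[0,\infty)$ of $U$. By the Cameron–Martin formula, $H$ is smooth on every finite-dimensional subspace of $\mathcal E$. Comparing with (EC.9), we see that $\eta^{-2}\mathcal P(\eta h)\to\mathcal Q_2(h)$ for $h\in\mathcal E$, where $\mathcal Q_2$ is a quadratic form with $0\le\mathcal Q_2(h)\le C\|h\|^2$.

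The space $\mathcal E$ is dense in $\mathcal H$. Indeed, if $g\perp\mathcal E$, then
$$g(0)+\int_0^\infty(g(t)-g(0))(e^{-st}-1)\mathsf w(t)\,dt=0\qquad(s>0).$$
Differentiating in $s$ shows that the integrable function $t\,\mathsf w(t)(g(t)-g(0))$ has zero Laplace transform. Hence $g=g(0)$ almost everywhere, and then $g(0)=0$. Extend $\mathcal Q_2$ to $\mathcal H$ by continuity, and put $\mathcal Q=\mathcal Q_1+\mathcal Q_2$.

*General directions.* Suppose $g_\eta\to g$ in $\mathcal H$ and $\|\eta g_\eta\|_\infty\to0$. For $0<s<1$ and $g_1,g_2$ of sufficiently small supremum norm, convexity gives
$$\mathcal P(g_1)\le(1-s)\,\mathcal P\Big(\frac{g_2}{1-s}\Big)+\frac Cs\|g_1-g_2\|^2.$$
Let $h\in\mathcal E$. Apply this to the pairs $(\eta g_\eta,\eta h)$ and $((1-s)\eta h,(1-s)\eta g_\eta)$. Every limit point of $\eta^{-2}\mathcal P(\eta g_\eta)$ then lies between
$$(1-s)\mathcal Q_2(h)-\frac Cs\|g-h\|^2\qquad\text{and}\qquad\frac{\mathcal Q_2(h)}{1-s}+\frac Cs\|g-h\|^2.$$
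Letting $h\to g$ and then $s\downarrow0$ proves that $\eta^{-2}\mathcal P(\eta g_\eta)\to\mathcal Q_2(g)$.

*Random directions.* The residual $N_\eta(t)-\gamma_\eta(t)/\eta$ is a 1-Lipschitz function of $N_\eta(t)$, and its $L^2$ norm is $O(\eta^q)$ for every $q$. Dominated convergence gives $\mathbb E\|N_\eta-\gamma_\eta/\eta\|^2\to0$. Hence $\gamma_\eta/\eta\Rightarrow N_0$ and $\mathbb E\|\gamma_\eta/\eta\|^2\to\mathbb E\|N_0\|^2<\infty$. The squared norms are therefore uniformly integrable.

By the preceding step and the generalized continuous-mapping theorem (Whitt 2002, Theorem 3.4.4),
$$\eta^{-2}\,\mathbb E[\mathcal Q_1(\gamma_\eta)+\mathcal P(\gamma_\eta)]\to\mathbb E\mathcal Q(N_0).$$
Also, $\mathbb E\mathcal L(\gamma_\eta)=\mathcal L(\mathbb E\gamma_\eta)=o(\eta^2)$, and the remainder in (EC.9) has expectation $O(\rho\eta^2)$. This proves the expansion.

*Sign.* Ehrhard's (1983) inequality implies that $\Phi^{-1}$ of the Gaussian measure of a translate of a convex set is concave in the translation; see Bogachev (1998, Section 4.2) for infinite dimensions. The set $\{u:\nu(\mathbf Gu)\le\delta\}$ is convex. So for $h\in\mathcal E$, we have $1-H(xh)=\Phi(\psi(x))$ with $\psi$ smooth and concave. If $p(\delta)\le1/2$, then $\psi(0)\ge0$, and
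$$2\mathcal Q(h)=\Phi'(\psi(0))\big[\psi(0)\psi'(0)^2-\psi''(0)\big]\ge0.$$
Density extends this to $\mathcal H$. ∎

### EC.2.2. Proof of Proposition 1

Part (i) follows from Lemma EC.2 and $V(0)=0$. The same lemma and the bound $|J(t)|\le\mathcal K(1+t)^{4/3}$ show that the expectation in (5) is finite.

For part (ii), apply (EC.9) to constant perturbations. It gives $p(\delta+x)=H(-x)=p(\delta)-x\mathcal L(1)+O(x^2)$, which is the stated derivative. Lemma EC.2 with $\delta=1$ gives $\nu(Z)\le1+V_{Z-1}(0)^+<\infty$, so $p(\infty)=0$.

If $\nu(Z)\le0$, then $G_m:=\mathsf E\int_0^{T_m}U\le0$ for every $m$. Since $\operatorname{Var}\int_s^tU\le C|t-s|$, the variable $G_m$ differs from $\int_0^{m/\mu}U$ by $O(m^{1/4})$ in $L^2$. Thus $m^{-1/2}(G_m,G_{2m},\dots,G_{jm})$ converges in law to the first $j$ positions of a nondegenerate centered Gaussian random walk. The probability that these are all nonpositive tends to zero as $j\to\infty$. Hence $p(0+)=1$.

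For part (iii), let $\gamma$ be $\eta N$ truncated at $\sqrt\eta$, and let $e=\eta N-\gamma$. By Lemma EC.3 and (EC.5),
$$|\nu(Z+\eta N)-\nu(Z+\gamma)|\le|e(0)|+C[e]\le\eta^3$$
with probability $1-O(\eta^3)$. By (EC.6), $H$ is Lipschitz in the supremum norm. Lemma EC.6 therefore gives
$$\mathbb P(\nu(Z+\eta N)>\delta)=p(\delta)+\eta^2\,\mathbb E\mathcal Q(N)+o(\eta^2).\tag{EC.10}$$
In particular, $|p'(\delta)|\,c_2(\delta)=\mathbb E\mathcal Q(N)$. ∎

### EC.2.3. Proof of Proposition 2

Take $\delta=\delta^*$. The rule $\tau=1$ gives $\nu(Z)\ge Z(0)$, so $\delta\ge\beta\sigma_Z$.

By (6), $J\ge(U^\Theta)^2/4-v/2$. For the rule defining $\pi^\star$, we have $\mathsf E\int_0^{T_\tau}U^\Theta=\delta|\pi^\star|$ and $\mathsf ET_\tau=|\pi^\star|/\mu$. Cauchy–Schwarz gives $\mathsf E\int_0^{T_\tau}(U^\Theta)^2\ge\mu\delta^2|\pi^\star|$. Therefore
$$\langle\pi^\star,\mathbf GJ\rangle\ge\Big(\frac{\mu\delta^2}4-\frac v{2\mu}\Big)|\pi^\star|.$$
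With (5) and Proposition 1(ii), this proves the bound on $c_1$.

The covariance functions of $N$ and $Z$ have the Fourier transforms
$$\mathsf E\Big|\int_0^{T_1}e^{i\omega s}ds\Big|^2\qquad\text{and}\qquad\frac{\sigma^2}{\kappa^2+\omega^2}\Big|\mathsf E\int_0^{T_1}e^{i\omega s}ds\Big|^2.$$
The first is at least $\kappa^2/\sigma^2$ times the second. So $N$ has the law of $(\kappa/\sigma)Z'+N'$, where $Z'$ is a copy of $Z$ and $N'$ is an independent centered stationary Gaussian process. If $\varepsilon\le1/2$, then $\mathcal Q\ge0$, and
$$\mathbb E\mathcal Q(N)\ge(\kappa^2/\sigma^2)\,\mathbb E\mathcal Q(Z').$$

The proof of (EC.10) applies with $Z'$, taken independent of $Z$, in place of $N$. Now $Z+\eta Z'$ has the law of $\sqrt{1+\eta^2}\,Z$, and $\nu$ is positively homogeneous. The left side of (EC.10) is then $p(\delta/\sqrt{1+\eta^2})$. Hence $\mathbb E\mathcal Q(Z')=\delta|p'(\delta)|/2$, and the bound on $c_2$ follows. ∎

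## EC.3. Proof of Theorem 1

### EC.3.1. Proof Outline

Put
$$b=\lambda^{\frac{\alpha+1}2},\qquad a=\lambda^{-\frac{1-\alpha}2},\qquad\eta=\lambda^{-\frac\alpha2},\qquad\Delta=a+\eta^2,\qquad\rho=(a+\eta)^{1/2}.$$
Then $\sqrt\lambda/b=\eta$ and $b^{-1/2}=\eta\sqrt a\le\Delta$. Also $\Delta\ge\lambda^{-1/3}$ and $\rho\ge\lambda^{-1/8}$, while $\rho$ tends to zero as a power of $\lambda$. Write $n=n_\lambda$ and $x_\lambda=d_\lambda/b=O(\Delta)$. We must show that
$$P_\lambda(n)=p(\delta)+|p'(\delta)|\big(ac_1(\delta)+\eta^2c_2(\delta)-x_\lambda\big)+o(\Delta).\tag{EC.11}$$

The proof has three steps.

(I) We show that delay essentially occurs when the scaled present intensity exceeds $\Theta(g)$, where $g$ is a small random perturbation.

(II) The perturbation $g$ itself depends on the present intensity. We replace it by the perturbation of a coupled system, which does not.

(III) We integrate out the present intensity and expand. The conditional mean of the arrival and service noise is exactly zero, and this removes its linear contribution.

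For $x>0$, possibly random, write $\xi\lesssim x$ if $\xi/x$ is bounded in $L^q$ for every $q$. Following Erdős et al. (2013), write $\xi\prec x$ if $\mathbb P(|\xi|>\lambda^\zeta x)=O(\lambda^{-q})$ for all $\zeta,q>0$. Both relations are uniform in $t$ and in the system index introduced below. The first implies the second. The second is preserved by products and by maxima over polynomially many indices. If $\xi\prec x$ and $|\xi|/x\le\lambda^C$ surely, then every $L^q$ norm of $\xi/x$ is $O(\lambda^\zeta)$ for all $\zeta>0$.

### EC.3.2. Coupled Systems

A stationary one-dimensional diffusion is reversible. Hence $Y(t)=(X(-t)-\lambda)/b$ satisfies
$$dY=-\kappa Y\,dt+\sigma\sqrt{1+aY}\,dW\tag{EC.12}$$
for a two-sided Brownian motion $W$ with $W(0)=0$, whose increments after time zero are independent of $Y(0)$.

Let $m=\lceil\lambda\rceil$. Take the following independent objects: a Brownian motion $W$ on $[0,\infty)$, a unit-rate Poisson process on $[0,\infty)$, service times $S_1,S_2,\dots$, and variables $\theta_0,\dots,\theta_m$. Each $1+a\theta_j$ has the gamma law with shape $(a^2v)^{-1}+\chi$ and rate $(a^2v)^{-1}$. Put $\mathcal G=\sigma(W,\theta_0,\dots,\theta_m)$.

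Let $Y_j$ solve (EC.12) from $Y_j(0)=\theta_j$, and let $\Lambda_j(t)=\lambda t+b\int_0^tY_j$. In system $j$, customer $i$ arrives at time $-t_i$, where $\Lambda_j(t_i)$ is the $i$th Poisson point, and has service time $S_i$. Let $Q_j(t)$ be the number in this system at time $-t$, and put $\widehat Q_j=(Q_j-n)/b$.

For $\chi=0$, each system is a copy of the stationary queue on $(-\infty,0]$. For $\chi=1$, its law has density $1+a\theta_j$ with respect to the stationary law. Thus
$$P_\lambda(n)=\mathbb P(\widehat Q_0(0)\ge0).$$
By Cauchy–Schwarz, bounds of type $\lesssim$ or $\prec$ for a single stationary system also hold when $\chi=1$.

We realize the Gaussian model on the same space by $U^y(t)=ye^{-\kappa t}+\sigma\int_0^te^{-\kappa(t-s)}dW(s)$. Define
$$I^y(t)=\frac\sigma2\int_0^te^{-\kappa(t-s)}U^y(s)\,dW(s)=I^0(t)+\frac{\sigma y}2e^{-\kappa t}W(t).$$
The last expression defines $I^y$ for all $y$ simultaneously. Itô's formula for $e^{\kappa t}U^y(t)^2$ gives
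$$4I^y(t)=U^y(t)^2-v-e^{-\kappa t}(y^2-v)+\kappa\int_0^te^{-\kappa(t-s)}(U^y(s)^2-v)\,ds.$$
Consequently,
$$J(t)=I^\Theta(t)+\Big(\frac{\Theta^2-v}3+\chi v\Big)e^{-\kappa t}.\tag{EC.13}$$

The stationary gamma law gives $Y_j(t)\lesssim1$. Moreover,
$$Y_j(t)-U^{\theta_j}(t)=\sigma\int_0^te^{-\kappa(t-s)}\big(\sqrt{1+aY_j(s)}-1\big)\,dW(s).\tag{EC.14}$$
For $x\ge-1$, we have $|\sqrt{1+x}-1|\le|x|$ and $|\sqrt{1+x}-1-x/2|\le x^2/2$. Two applications of the Burkholder–Davis–Gundy inequality give
$$Y_j(t)-U^{\theta_j}(t)\lesssim a,\qquad Y_j(t)-U^{\theta_j}(t)-aI^{\theta_j}(t)\lesssim a^2.\tag{EC.15}$$

The equation in the next lemma is the stationary form of the equation of Reed (2009).

**Lemma EC.7.** *For each $j$,*
$$\widehat Q_j=\mathbf GY_j+\xi_j/b-\delta-x_\lambda+\mathbf F\widehat Q_j^+,\tag{EC.16}$$
*where $\xi_j(t)\lesssim\sqrt\lambda$ and $\mathbb E[\xi_j(t)\mid\mathcal G]=0$. Almost surely, $\widehat Q_j$ is locally bounded and $\widehat Q_j(t)=o(t)$.*

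*Proof.* Drop the index $j$. Let customer $i$ enter service at time $-r_i$. Then $r_i\le t_i$, and $r_i$ is nondecreasing in $i$. It is determined by the arrival times and the service times $S_l$ with $l>i$. Put
$$A(t)=\#\{i:t_i<t\},\qquad\tilde A(t)=\#\{i:r_i<t\}=A(t)+(Q(t)-n)^+,$$
$$M(t)=\sum_i\big[\mathbb I\{S_i>r_i-t\}-\bar F(r_i-t)\big].$$
Terms with $r_i\le t$ vanish. We have $Q(t)=\sum_{i:\,t_i\ge t}\mathbb I\{S_i>r_i-t\}$, and
$$\sum_{i:\,t_i\ge t}\big[\bar F(r_i-t)-\bar F(t_i-t)\big]=\mathbf F(Q-n)^+(t),\qquad\sum_{i:\,t_i\ge t}\bar F(t_i-t)=\mathbf FA(t)-A(t).$$
Since $\mathbf F\Lambda-\Lambda=\lambda/\mu+b\,\mathbf GY$, equation (EC.16) holds with
$$\xi=M+\mathbf F(A-\Lambda)-(A-\Lambda).\tag{EC.17}$$

Given $\mathcal G$, the variable $\xi(t)-M(t)$ is a compensated Poisson integral of a function bounded by one. Its conditional variance is at most $\lambda/\mu+b\,\mathbf GY(t)\lesssim\lambda$. So it is conditionally centered and $\lesssim\sqrt\lambda$.

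Condition also on the Poisson points, and reveal the service times in decreasing order of $i$. The sum $M_l$ of the terms of $M(t)$ with $i\le l$ is a sum of martingale differences bounded by one. At most $n$ customers are in service, so their conditional variances sum to at most
$$\sum_{i\le l:\,r_i\ge t}\bar F(r_i-t)\le n+|M_l|.$$
The Burkholder–Rosenthal inequality (Burkholder 1973) gives, for $q\ge2$,
$$\|M_l\|_{L^q}\le C_q\big[(n+\|M_l\|_{L^q})^{1/2}+1\big].$$
Hence $\|M_l\|_{L^q}\le C_q\sqrt n$. The series $M(t)$ converges absolutely, because the expected sum of its absolute terms is at most $2n$. It is therefore conditionally centered and $\lesssim\sqrt\lambda$.

Finally, $Q(t)-Q(0)$ is the number of departures minus the number of arrivals in $(-t,0]$. Under the stationary law, both are stationary point processes of rate $\lambda$. So $Q$ is locally bounded, and $Q(t)/t$ converges almost surely by the ergodic theorem. The limit is zero because the law of $Q(t)$ does not depend on $t$. ∎

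Put $\tilde g_j=\mathbf G(Y_j-U^{\theta_j})+\xi_j/b-x_\lambda$, and let $g_j$ be its truncation at $\rho$. Then (EC.16) reads
$$\widehat Q_j=Z^{\theta_j}-\delta+\tilde g_j+\mathbf F\widehat Q_j^+.$$

**Lemma EC.8.** *We have $\tilde g_j(t)-g_j(t)\lesssim\lambda^{-q}$ for every $q$. Moreover,*
$$\widehat Q_j(0)-V_{Z^{\theta_j}-\delta+g_j}(0)\prec\lambda^{-2},\qquad\mathbf F\big|\widehat Q_j-V_{Z^{\theta_j}-\delta}\big|(t)\prec\rho(1+t).$$

*Proof.* Work in the two-sided stationary system. Let $\mathcal D(t)$ be the right side of (EC.14) with the integral taken from $-\infty$. Then $Y_j(t)-U^{\theta_j}(t)=\mathcal D(t)-e^{-\kappa t}\mathcal D(0)$. So $\tilde g_j=\Gamma-k\,\mathcal D(0)$ for a stationary process $\Gamma$, and both $\Gamma(0)$ and $\mathcal D(0)$ are $\lesssim a+\eta=\rho^2$. The residual $e=\tilde g_j-g_j$ satisfies
$$|e(t)|\le(|\Gamma(t)|-\rho/2)^++(k(0)|\mathcal D(0)|-\rho/2)^+.$$
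Markov's inequality and (EC.5) give $e(t)\lesssim\lambda^{-q}$ and $[e]\prec\lambda^{-q}$ for every $q$.

Put $z=Z^{\theta_j}-\delta+g_j$. By Lemmas EC.1, EC.3 and EC.7, for every $x>0$,
$$V_{z-C[e]}(t)-|e(t)|-C[e]t\le\widehat Q_j(t)\le V_{z+C[e]+x}(t)+|e(t)|+C[e]t.$$
Let $K_j=1+\|U^{\theta_j}\|_*\lesssim1$. On the event $\rho+C[e]<\delta/4$, Lemma EC.2 and (EC.4) give, for all $t$,
$$|\widehat Q_j(t)-V_z(t)|\le|e(t)|+CK_j^3[e](1+t),\qquad|V_z(t)-V_{Z^{\theta_j}-\delta}(t)|\le CK_j^3\rho(1+t).$$
Both claims follow, using $\mathbf F|e|(t)\le C[e](1+t)$ for the second. ∎

Add one more system to the coupling, with the same Poisson points and service times. It has $\Lambda(t)=\lambda t$ and infinitely many servers, so $r_i=t_i$ and $\tilde A=A$. Its noise (EC.17), denoted $\xi_\infty$, is the centered number in a stationary $M/GI/\infty$ queue. This process is independent of $\mathcal G$. Let $\gamma$ be $\xi_\infty/b$ truncated at $\rho$.

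**Lemma EC.9.** *Uniformly in $0\le j\le m$,*
$$\|g_j-\gamma\|_0\prec\Delta,\qquad\|g_j-g_0\|_0\prec\Delta\,(|\theta_j-\theta_0|+\rho)^{1/2},\tag{EC.18}$$
$$\big\|\,\mathbb E[g_j-\gamma\mid\mathcal G]-a\,\mathbf GI^{\theta_j}+x_\lambda\big\|_0\lesssim a^2.\tag{EC.19}$$

*Proof.* Compare system $j$ with a second system, marked by primes. Put $\vartheta=1$ if the second system is the infinite-server one, and $\vartheta=|\theta_j-\theta_0|+\rho$ if it is system 0. In both cases $\vartheta$ is $\mathcal G$-measurable and $b\vartheta\ge1$.

By (EC.15), $\Lambda(t)-\Lambda'(t)\lesssim b\vartheta(1+t)$. Given $\mathcal G$, the variable $|A(t)-A'(t)|$ is Poisson with mean $|\Lambda(t)-\Lambda'(t)|$. Hence
$$A(t)-A'(t)\lesssim b\vartheta(1+t),\qquad(A-\Lambda)(t)-(A'-\Lambda')(t)\lesssim\sqrt{b\vartheta(1+t)}.$$
By Minkowski's inequality, these bounds persist after applying $\mathbf F$.

The difference $M(t)-M'(t)$ is a sum of martingale differences bounded by one. Because $r_i$ and $r_i'$ are both nondecreasing in $i$, their conditional variances sum to at most
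$$\sum_i|\bar F(r_i-t)-\bar F(r_i'-t)|=\mathbf F|\tilde A-\tilde A'|(t)\prec b\vartheta(1+t).$$
The last bound uses $\tilde A=A+b\widehat Q^+$ in the finite-server systems, together with Lemma EC.8. In the first case it also uses $|V_{Z^{\theta_j}-\delta}(t)|\le CK_j^3(1+t)$. In the second it uses $|V_{Z^{\theta_j}-\delta}-V_{Z^{\theta_0}-\delta}|\le|\theta_j-\theta_0|/\kappa$.

By Freedman's (1975) inequality, such a sum exceeds $x$ in absolute value, while its conditional variances sum to at most $y$, with probability at most $2e^{-x^2/(2(x+y))}$. Apply this conditionally on $\mathcal G$ to the finite partial sums, and pass to the limit. With (EC.17), we obtain
$$\xi(t)-\xi'(t)\prec\sqrt{b\vartheta(1+t)}.$$

Truncation is 1-Lipschitz, $b^{-1/2}\le\Delta$, and $I^{\theta_j}(t)-I^{\theta_0}(t)\lesssim|\theta_j-\theta_0|+\rho$. Together with (EC.15), these facts give
$$g_j(t)-\gamma(t)\prec\Delta(1+t),\qquad g_j(t)-g_0(t)\prec\Delta(|\theta_j-\theta_0|+\rho)^{1/2}(1+t).$$
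The left sides are bounded by $2\rho$. The same estimates therefore hold in every $L^q$, up to factors $\lambda^\zeta$. Integrating their squares against $(1+t)^{-4}$ proves (EC.18).

Finally, both truncation errors are $\lesssim\lambda^{-q}$ for every $q$, and $\xi_j$ and $\xi_\infty$ have conditional mean zero. So (EC.19) follows from (EC.15). ∎

### EC.3.3. Completion of the Proof

The one-term Edgeworth expansion of the gamma law (Feller 1971, Chapter XVI) gives, uniformly in $y$,
$$\mathbb P(\theta_0>y)=\bar\Phi_v(y)+a\,\phi_v(y)\Big(\frac{y^2-v}3+\chi v\Big)+o(a).\tag{EC.20}$$
Indeed, $\theta_0$ has mean $\chi av$, variance $v+O(a^2)$, and third cumulant $2av^2+O(a^3)$.

*Step (I).* By Lemma EC.8, outside an event of probability $O(1/\lambda)$, the variable $\widehat Q_0(0)$ has the sign of $\theta_0-\Theta(g_0)$ whenever $|\theta_0-\Theta(g_0)|\ge1/\lambda$.

*Step (II).* Among $j=1,\dots,m$, choose the index for which $\theta_j$ is nearest to $\Theta$. Denote the corresponding $\theta_j$ and $g_j$ by $\theta_*$ and $g_*$. The index is $\mathcal G$-measurable, and $\Theta(g_*)$ is independent of $\theta_0$. By exchangeability,
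$$|\theta_*-\Theta|\le|\theta_0-\Theta|$$
outside an event of probability $1/(m+1)$. We distinguish two cases.

- Suppose $|\theta_0-\Theta|\ge\rho^{3/4}$. By (EC.6), both $\Theta(g_0)$ and $\Theta(g_*)$ lie within $\mathcal K\rho\prec\rho$ of $\Theta$. So $\theta_0-\Theta(g_0)$ and $\theta_0-\Theta(g_*)$ have the same sign and exceed $1/\lambda$ in absolute value.
- Suppose $|\theta_0-\Theta|<\rho^{3/4}$. Then $|\theta_*-\theta_0|\le2\rho^{3/4}$. By (EC.6), (EC.18) and a union bound over $j$, we have $\Theta(g_0)-\Theta(g_*)\prec\Delta\rho^{3/8}$.

Thus, outside an event of probability $O(1/\lambda)$, the events $\{\widehat Q_0(0)\ge0\}$ and $\{\theta_0>\Theta(g_*)\}$ agree unless $|\theta_0-\Theta(g_*)|\le\Delta\rho^{1/4}$. By independence and (EC.20), this last event has probability $o(\Delta)$. Use (EC.20) again, with $|\Theta(g_*)-\Theta|\le\mathcal K\rho$. We obtain
$$P_\lambda(n)=\mathbb E\bar\Phi_v(\Theta(g_*))+a\,\mathbb E\Big[\phi_v(\Theta)\Big(\frac{\Theta^2-v}3+\chi v\Big)\Big]+o(\Delta).\tag{EC.21}$$

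*Step (III).* The mean value theorem, (EC.6) and the definition of $R$ give
$$\bar\Phi_v(\Theta(g_*))-\bar\Phi_v(\Theta(\gamma))=\phi_v(\Theta)\big[\langle\varpi,g_*-\gamma\rangle+R(g_*)-R(\gamma)\big]+O\big(\mathcal K\rho\|g_*-\gamma\|_0\big).$$
By (EC.18), every $L^q$ norm of $\|g_*-\gamma\|_0$ is $O(\lambda^\zeta\Delta)$ for all $\zeta>0$. So the last term has expectation $o(\Delta)$. By Lemma EC.5(ii) and Cauchy–Schwarz, for small $\zeta$,
$$\mathbb E\big[\phi_v(\Theta)|R(g_*)-R(\gamma)|\big]=O(\lambda^\zeta\rho^{1/3}\Delta)=o(\Delta).$$

The variables $\Theta$ and $\varpi$, and the chosen index, are $\mathcal G$-measurable. Condition on $\mathcal G$ and use (EC.19). Taking the maximum over $j$ costs only a factor $\lambda^\zeta$, so
$$\mathbb E[\phi_v(\Theta)\langle\varpi,g_*-\gamma\rangle]=a\,\mathbb E[\phi_v(\Theta)\langle\varpi,\mathbf GI^{\theta_*}\rangle]-x_\lambda|p'(\delta)|+o(\Delta).$$
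The law of $\theta_1$ converges to a law with full support, and $m\to\infty$. Hence $\theta_*-\Theta\to0$ in probability. The convergence holds in every $L^q$, since $|\theta_*-\Theta|\le|\theta_1-\Theta|\lesssim1$. As $I^y$ is affine in $y$, we may replace $I^{\theta_*}$ by $I^\Theta$ at a cost of $o(a)$.

Substitute these estimates in (EC.21). Using $\langle\varpi,k\rangle=1$, (EC.13) and (5), we get
$$P_\lambda(n)=\mathbb E\bar\Phi_v(\Theta(\gamma))+|p'(\delta)|\big(ac_1(\delta)-x_\lambda\big)+o(\Delta).\tag{EC.22}$$

Since $\gamma$ is independent of $U^0$, the first term equals $\mathbb EH(\gamma)$. The process $\xi_\infty/\sqrt\lambda$ is centered and stationary, has the covariance of $N$, and has standardized Poisson marginals. By superposition, $\xi_\infty$ is distributed as the sum of $\lfloor\lambda\rfloor$ independent copies of its rate-one version and an independent remainder of rate less than one. The central limit theorem in separable Hilbert spaces gives $\xi_\infty/\sqrt\lambda\Rightarrow N$ in $\mathcal H$.

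Now $\gamma$ is the truncation of $\eta\,\xi_\infty/\sqrt\lambda$ at $\rho\ge\sqrt\eta$. Lemma EC.6 and (EC.10) yield
$$\mathbb EH(\gamma)=p(\delta)+\eta^2|p'(\delta)|\,c_2(\delta)+o(\eta^2).$$
Together with (EC.22), this proves (EC.11). ∎

## EC.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The function $P_\lambda(n)$ is nonincreasing in $n$. To see this, regard an $n$-server queue as an $(n+1)$-server queue in which one server has infinite workload. The Kiefer–Wolfowitz recursion for the ordered workloads is monotone in its initial state (Baccelli and Brémaud 2003, Chapter 2). All servers are busy exactly when the smallest workload is positive, so the event in (2) shrinks as $n$ increases.

For $\zeta>0$, let
$$n_\pm=\Big\lceil\frac\lambda\mu+\delta^*b+c_1\lambda^\alpha+c_2\lambda^{\frac{1-\alpha}2}\pm\zeta b\Delta\Big\rceil.$$
Here $b\Delta=\lambda^\alpha+\lambda^{(1-\alpha)/2}\to\infty$, so rounding is negligible. Theorem 1 gives
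$$P_\lambda(n_\pm)=\varepsilon\mp\zeta|p'(\delta^*)|\Delta+o(\Delta).$$
Hence $n_-<n_\lambda^*\le n_+$ for large $\lambda$. Since $\zeta$ is arbitrary, (8) follows. ∎

*Proof of Corollary 1.* The hypothesis implies $\beta>0$, so $\varepsilon<1/2$. Proposition 2 then gives $c_2>0$ and $\delta^*>\sigma/(\mu\sqrt\kappa)$, and hence $c_1>0$. The first row of Table 1 follows from Theorem 2. The second follows from Theorem 1 with $0\le d_\lambda<1$. When $\alpha<1/3$, only $c_2>0$ is needed, and $\varepsilon\le1/2$ suffices for that. ∎
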